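# MA⁴EG BY REFLECTION: A SHORT CONVERGENCE PROOF FOR THE MOVING-ANCHOR EXTRAGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the convergence theorems for MA⁴EG, an accelerated minimax method that adapts to smoothness and to strong convexity-concavity. The method's anchoring rule encodes a reflection of the anchor, and each new iterate is an average of the old iterate and an approximate reflection. Stability therefore follows from convexity of a ball and the triangle inequality, and linear convergence follows from expanding one square. We recover both the $\mathcal O(1/k^2)$ bound on the squared gradient norm and the linear bound, for the unchanged algorithm, over its whole parameter range, and with smaller constants. The argument also covers the affine-Popov variant.

## 1 INTRODUCTION

This note concerns first-order methods for the smooth convex-concave problem

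$$\min_{x\in\mathbb R^{d_x}}\ \max_{y\in\mathbb R^{d_y}}\ \mathcal L(x,y).$$

Given the smoothness constant, anchored extragradient methods reduce the squared gradient norm at the optimal rate $\mathcal O(1/k^2)$ (Yoon & Ryu, 2021; Lee & Kim, 2021). The MA⁴EG method of Anonymous (2026), henceforth *the original paper*, reaches this rate without that constant and never backtracks or restarts. It also converges linearly whenever $\mathcal L$ is strongly convex-concave.

However, this adaptivity complicates the analysis. A step that is too long displaces the anchor, and the original paper controls the displacement by an induction involving more than a dozen estimates. Its linear rate takes a second chain of estimates and an argument that reorders the iterations. We know of no other proof of these results.

**Contributions.** We derive Theorems 1 and 2 of the original paper, with improved constants, from one short lemma about a single iteration. The proof is self-contained. Appendix B gives the few changes needed to obtain Theorems 3 and 4 of that paper as well, on a larger parameter range.

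---

**Algorithm 1** MA⁴EG (Anonymous, 2026)

Take $\nu\in(0,1)$, $\gamma>1$, $\rho>1$, $0<\widehat R_0<R_0$, $a_0=z_0\in\mathbb R^d$, and $h_0=\nu/(\gamma R_0)$. For $k=0,1,\dots$, stop if $F(z_k)=0$, and otherwise set

$$
\begin{aligned}
\tau_k&=\frac{2[\langle F(z_k),a_k-z_k\rangle]_+}{\|F(z_k)\|^2},\qquad \beta_k=\frac{h_k}{\tau_k+h_k},\\
y_k&=(1-\beta_k)z_k+\beta_ka_k-(1-\beta_k)h_kF(z_k),\\
z_{k+1}&=(1-\beta_k)z_k+\beta_ka_k-h_kF(y_k),\\
\ell_k&=\|F(z_{k+1})-F(y_k)\|/\|z_{k+1}-y_k\|,\\
\widehat R_{k+1}&=\max\{\widehat R_k,\ell_k\},\qquad R_{k+1}=\max\{\widehat R_{k+1},R_k/\rho\},\\
h_{k+1}&=\min\{\rho h_k,\ \nu/(\gamma R_{k+1})\},\\
a_{k+1}&=a_k+\left[\frac{\tau_k+h_k}{2}+\frac{\langle F(z_{k+1}),z_{k+1}-a_k\rangle}{\|F(z_{k+1})\|^2}\right]_+F(z_{k+1}).
\end{aligned}
$$

Division by zero returns $0$. After a stop, the sequence $(z_k)$ stays constant.

---

### 1.1 Preliminaries and Notation

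Put $d=d_x+d_y$ and $[s]_+=\max\{s,0\}$. The saddle operator $F=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$ satisfies $\|F\|=\|\nabla\mathcal L\|$, and its zeros are the saddle points of $\mathcal L$. If $\mathcal L$ is $L$-smooth and $\mu$-strongly convex-concave, then for all $z,z'\in\mathbb R^d$,

$$\|F(z)-F(z')\|\le L\|z-z'\|,\qquad \langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2 .$$

The convex-concave case is $\mu=0$. We use only these two inequalities and the existence of a zero.

### 1.2 Prior Work

**Analyses of anchored extragradient methods.** Anchoring originates with Halpern (1967). Yoon & Ryu (2021) and Lee & Kim (2021) analyze its extragradient versions through a quadratic potential. Variable-step forms of their one-step estimate appear in Sun et al. (2026, Proposition 2) and Jiang & Yoon (2026, Lemma 3.2). These results require every step to satisfy a step-size or error condition, which MA⁴EG may violate. Our identity (5) belongs to this family and is a rescaling of equation 5 of the original paper.

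**Adaptive anchoring.** The quotient defining $\tau_k$ appears in the adaptive Halpern iteration of He et al. (2024). Suh et al. (2023) use adaptive anchoring to obtain linear convergence with implicit steps, and Tran-Dinh et al. (2026) give parameter-free Halpern methods for contractions. The anchor is fixed in these works, whereas we must control its motion.

**Geometric arguments.** Solodov & Svaiter (1999) build an inexact proximal method on a separating hyperplane and a relative error criterion. We use the same hyperplane, and their criterion suggested our proof of the linear rate. Bounding Halpern iterates by convexity of the norm is classical; see, for example, He et al. (2024, equation 3.12). For fixed-anchor extragradient methods, Yoon & Ryu (2025) show that the iterates track a Halpern iteration, and Cai et al. (2024, Lemma D.2) and Sun et al. (2026, Proposition 3) prove boundedness. We show that the classical convexity argument applies to MA⁴EG directly.

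## 2 CONVERGENCE OF MA⁴EG

Following the original paper, we call $\tau_k$ the *clock*, call iteration $k$ *safe* if $h_k\ell_k\le\nu$, and set

$$\overline h:=\frac{\nu}{\gamma\widehat R_0},\qquad \underline h:=\frac{\nu}{\gamma\max\{R_0,L\}},\qquad J:=\max\Big\{0,\Big\lceil\log_\gamma\frac{L}{\widehat R_0}\Big\rceil-1\Big\}.$$

**Theorem 1 (Convex-concave).** *Let $\mathcal L$ be $L$-smooth and convex-concave with a saddle point $z^\star$, and put*

$$\lambda:=L\overline h,\qquad K:=\frac{1+\nu}{1-\nu},\qquad C:=\tfrac32K(1+\lambda)(2+\lambda).$$

*For all $k\ge1$, Algorithm 1 satisfies*

$$\|\nabla\mathcal L(z_k)\|\le\frac{2C^J}{k\underline h}\,\|z_0-z^\star\|.$$

**Theorem 2 (Strongly convex-concave).** *Suppose also that $\mathcal L$ is $\mu$-strongly convex-concave with $\mu>0$, and put*

$$Q:=1+\Big(2+\frac{4\nu^2}{1-\nu^2}+\frac{2}{\mu\underline h}\Big)^{-1}.$$

*For all $k\ge1$,*

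$$\|\nabla\mathcal L(z_k)\|\le\frac{2C^J\|z_0-z^\star\|}{\underline h\,\sum_{j=1}^kQ^{[j-J]_+}}.$$

These imply the original bounds at every $k$, as we check at the end of Appendix A.

### 2.1 Discussion

We keep the original paper's plan of bounding the anchor from above and the clock from below. We also keep its count of unsafe iterations and its one-step identity, each reproved in a few lines. The simplification lies in the three remaining parts.

*Stability.* Lemma 1 of the original paper tracks $\|z_k-a_k\|$ through a succession of bounds on operator values and displacements. We track a ball around $z^\star$. A safe step preserves it by the triangle inequality, and an arbitrary step is controlled by bounding a single difference of two vectors.

*Geometric growth of the clock.* The original proof bounds $F(z_{k+1})$ through $F(y_k)$, then through $F(z_k)$, and then through two displacements, with a case distinction on $\tau_k$ (its equations 32–38). We replace this chain by one square and the Cauchy–Schwarz inequality.

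*Summation.* The original proof finds the worst ordering of safe and unsafe steps and then optimizes over their number. We simply unroll the recursion.

### 2.2 Proof Outline

Consider the hyperplane through $z_k$ with normal $F(z_k)$. When $\tau_k>0$, monotonicity shows that it separates $a_k$ from $z^\star$, and the mirror image of $a_k$ in it is exactly $a_k-\tau_kF(z_k)$. The image is no farther from $z^\star$ than $a_k$ is, so $\tau_k\|F(z_k)\|\le2\|a_k-z^\star\|$.

The predictor $y_k$ averages $z_k$ with this image, and $z_{k+1}$ averages $z_k$ with a perturbation of it. On a safe step the anchor stays put and the perturbed image lies within $K\|a_k-z^\star\|$ of $z^\star$. Hence the radius

$$M_k:=\max\{\|z_k-z^\star\|,\ K\|a_k-z^\star\|\}$$

does not increase. Each of the at most $J$ unsafe steps multiplies it by at most $C$. Meanwhile the clock gains $h_k$ at every step, and a further factor $Q$ on safe steps when $\mu>0$. Appendix A contains the complete proof.

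## 3 CONCLUSION

MA⁴EG can be read as an iteration that averages approximate reflections of its anchor, and this reading gives a short proof of both of its rates. Our constants are smaller than the original ones but remain exponential in $J$. We have not determined whether that dependence is necessary.

## A OMITTED PROOFS OF SECTION 2

Translate so that $z^\star=0$. Then $\langle F(z),z\rangle\ge0$ and $\|F(z)\|\le L\|z\|$ for all $z$.

**Step sizes.** Since $R_{k+1}\ge R_k/\rho$, induction gives $h_k=\nu/(\gamma R_k)$. Since $\ell_k\le L$, we have $\widehat R_0\le\widehat R_k\le R_k\le\max\{R_0,L\}$, so $\underline h\le h_k\le\overline h$. An unsafe iteration has $\gamma\widehat R_k<\ell_k\le\min\{\widehat R_{k+1},L\}$. As $\widehat R_k$ is nondecreasing, $n\ge1$ unsafe iterations force $\gamma^n\widehat R_0<L$. Hence at most $J$ iterations are unsafe.

**One iteration.** Fix $k$ with $F(z_k)\ne0$. Drop the index $k$, mark the index $k+1$ by a superscript $+$, and put

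$$t=\tau+h,\qquad u=\tau F(z),\qquad v=tF(y),\qquad w=tF(z^+).$$

Because $h=\beta t$ and $(1-\beta)h=\beta\tau$, the updates read

$$y=(1-\beta)z+\beta(a-u),\qquad z^+=(1-\beta)z+\beta(a-v),\qquad \|w-v\|=h\ell\,\|v-u\|.\tag{1}$$

The definition of $\tau$ gives

$$2\langle u,a-z\rangle-\|u\|^2=0,\tag{2}$$

also when $\tau=0$. Thus $\|a-u\|^2=\|a\|^2-2\langle u,z\rangle$, which yields the reflection bound

$$\|a-u\|\le\|a\|,\qquad\text{and hence}\qquad\|u\|\le2\|a\|.\tag{3}$$

Now suppose $F(z^+)\neq0$, and let $S:=2\langle w,a-z^+\rangle-\|w\|^2$ be the analogue of (2) at the new point. The anchor update and the next clock are

$$a^+=a+\frac{[-S]_+}{2\|w\|^2}\,w,\qquad \tau^+=t\Big(1+\frac{[S]_+}{\|w\|^2}\Big),\tag{4}$$

where the second formula holds because the first gives $2\langle w,a^+-z^+\rangle=\|w\|^2+[S]_+$.

**Lemma 1 (One step).** *Suppose $F(z^+)\ne0$, and recall that $M=\max\{\|z\|,K\|a\|\}$.*

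*(a) On every step, $M^+\le CM$.*

*(b) On a safe step, $M^+\le M$.*

*(c) On a safe step with $\mu>0$, $\tau^+\ge Q(\tau+h)$.*

*Proof.* (a) By (1) and (3), $\|y\|\le M$. Since $v-u=\tau(F(y)-F(z))+hF(y)$ and $\tau\beta\le h$,

$$\|v-u\|\le\lambda\big(\|a-u-z\|+\|y\|\big)\le3\lambda M .$$

Now (1) and (3) give $\|z^+\|\le(1+3\lambda)M$ and $\|w\|\le(2+3\lambda+3\lambda^2)M$. By (4), the anchor update either does nothing or replaces the component of $a$ along $w$ by that of $z^++w/2$. So both $\|a^+\|$ and $\|z^+\|$ are at most

$$\|a\|+\|z^+\|+\tfrac12\|w\|\le\tfrac32(1+\lambda)(2+\lambda)M=CM/K.$$

(b) Put $p=\frac\tau h(z^+-z)$. By (1), $a-z^+=v+p$ and $a-z=v+\frac th(z^+-z)$. Substituting these into $S$ and (2), and subtracting, we get

$$
\begin{aligned}
S&=\|v-u\|^2-\|w-v\|^2+\frac{2t\tau}{h}\langle F(z^+)-F(z),z^+-z\rangle\\
&\ge(1-\nu^2)\|v-u\|^2+2\mu h\|p\|^2,
\end{aligned}\tag{5}
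$$

using $h\ell\le\nu$ and $t\ge\tau$. In particular $S\ge0$, so $a^+=a$ and $\|a-w\|^2=\|a\|^2-2\langle w,z^+\rangle-S\le\|a\|^2$. Together with (3), this gives

$$\|a-v\|\le\|a-w\|+\nu\|v-u\|\le\|a\|+\nu\big(\|a\|+\|a-v\|\big).$$

Hence $\|a-v\|\le K\|a\|\le M$. Since $z^+$ is a convex combination of $z$ and $a-v$, we conclude that $\|z^+\|\le M$.

(c) Let $e=a-z^+-w=(v-w)+p$, so that $S=\|w\|^2+2\langle w,e\rangle$. Expanding $\|w+2e\|^2\ge0$, and then applying Cauchy–Schwarz with (5), gives

$$\|w\|^2\le2S+4\|e\|^2\le2S+4\big(\nu\|v-u\|+\|p\|\big)^2\le\Big(2+\frac{4\nu^2}{1-\nu^2}+\frac2{\mu h}\Big)S.$$

The claim follows from (4) and $h\ge\underline h$. □

### A.1 Proof of Theorem 1

We may assume $F(z_k)\ne0$, so that Lemma 1 applies to iterations $0,\dots,k-1$. Parts (a) and (b) give $K\|a_k\|\le M_k\le C^JM_0=KC^J\|z_0\|$. By (3),

$$\tau_k\|F(z_k)\|\le2C^J\|z_0\|,\tag{6}$$

and (4) gives $\tau_k\ge k\underline h$. □

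### A.2 Proof of Theorem 2

Again assume $F(z_k)\ne0$. By (4) and Lemma 1(c), $\tau_{i+1}\ge g_i(\tau_i+\underline h)$ for $i<k$, where $g_i=Q$ on safe steps and $g_i=1$ on the at most $J$ others. Therefore

$$\tau_k\ge\underline h\sum_{j=1}^kg_{k-1}\cdots g_{k-j}\ge\underline h\sum_{j=1}^kQ^{[j-J]_+},$$

and (6) finishes the proof. □

**Comparison with the original bounds.** In place of $C$, the original theorems have

$$C_{\rm anc}=4K+\lambda+\tfrac{5+\lambda}{2}\big(2+\lambda(1+4K)\big)\ge K(4+10\lambda+2\lambda^2)>C.$$

Their linear rate is $q=1+2/\Theta$, where $\Theta/2=\frac{2}{\mu\underline h}+\frac{(3+\nu)^2}{1-\nu^2}$. Since $(3+\nu)^2>2+2\nu^2$, we have $Q>q$. With $m_k=[k-J]_+$,

$$\sum_{j=1}^kQ^{[j-J]_+}\ge k-m_k+\sum_{i=0}^{m_k-1}q^i=k-m_k+\frac\Theta2(q^{m_k}-1)\ge q^{\max\{m_k,1\}-1}.$$

The last two expressions, multiplied by $\underline h$, are the two denominators in the original Theorem 2. Both original theorems therefore follow in full.

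## B THE AFFINE-POPOV GENERALIZATION

This appendix is not needed for Theorems 1 and 2. The variant MA⁴EG-AP of the original paper has a parameter $\theta\in[0,1]$. Put $y_{-1}=z_0$, $\Delta_k=F(z_k)-F(y_{k-1})$, $\sigma_0=0$, and $\sigma_{k+1}=\tau_k+h_k$. The variant changes Algorithm 1 in two places. First, its clock is

$$\tau_k=\frac{2\big[\theta^2\sigma_k\|\Delta_k\|^2+\langle F(z_k),a_k-z_k\rangle\big]_+}{\|F(z_k)\|^2+2\theta^2\|\Delta_k\|^2}.$$

Second, the formula for $y_k$ uses $F(z_k)-\theta_k\Delta_k$ in place of $F(z_k)$, where $\theta_k=\theta\sqrt{1-\sigma_k/\tau_k}$, or $\theta_k=0$ if $\tau_k=0$.

**Theorem 3 (Affine-Popov variant).** *For $0<\nu<\sqrt{2/3}$, Theorems 1 and 2 hold for MA⁴EG-AP with*

$$K=\frac{1+2\nu}{1-\nu},\qquad C=3K(1+3\lambda+\lambda^2),\qquad Q=1+\Big(2+\frac{6\nu^2}{2/3-\nu^2}+\frac2{\mu\underline h}\Big)^{-1}.$$

*Proof.* Keep the notation of Appendix A. The step-size argument and the formula for $a^+$ are unchanged. Since $\sigma^+=t$ and $t\Delta^+=w-v$, the clock formula in (4) becomes

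$$\tau^+=t\Big(1+\frac{[S]_+}{\|w\|^2+2\theta^2\|w-v\|^2}\Big).$$

In particular $\tau^+\ge\sigma^+$, so every $\theta_k$ is well defined.

Put $\xi=\tau\theta_k\Delta_k$ and $\tilde u=u-\xi$. Then (1) holds with $\tilde u$ in place of $u$, and the right side of (2) becomes $2\|\xi\|^2$. Hence $\|a-u\|^2+2\|\xi\|^2\le\|a\|^2$. This gives (3), together with $\|\xi\|\le\|a\|$ and $\|a-\tilde u\|\le2\|a\|$. We now check the three parts of Lemma 1.

(a) We have $\|y\|\le2M$, so $\|v-u\|\le\lambda(\|a-\tilde u-z\|+\|y\|)\le5\lambda M$ and $\|w-v\|\le\lambda(1+5\lambda)M$. Thus $\|z^+\|\le(1+5\lambda)M$ and $\|w\|\le(2+6\lambda+5\lambda^2)M$, and

$$\|a\|+\|z^+\|+\tfrac12\|w\|\le(3+8\lambda+\tfrac52\lambda^2)M\le CM/K.$$

(b) The identity in (5) gains the term $2\|\xi\|^2$. By Cauchy–Schwarz, $\|v-u\|^2+2\|\xi\|^2\ge\frac23\|v-\tilde u\|^2$, so a safe step has

$$S\ge(\tfrac23-\nu^2)\|v-\tilde u\|^2+2\mu h\|p\|^2\ge0.$$

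As before, $a^+=a$ and $\|a-w\|\le\|a\|$. Then $\|a-v\|\le\|a\|+\nu(2\|a\|+\|a-v\|)$, so $\|a-v\|\le K\|a\|$ and $M^+\le M$.

(c) The same square, with $\|e\|\le\nu\|v-\tilde u\|+\|p\|$, gives

$$\|w\|^2+2\theta^2\|w-v\|^2\le2S+4\|e\|^2+2\nu^2\|v-\tilde u\|^2\le\frac{S}{Q-1}.$$

Appendices A.1 and A.2 now apply unchanged. □

**Comparison with the original bounds.** Theorems 3 and 4 of the original paper require $\nu<1/\sqrt2$. In that paper's notation, $C_{s,\theta}=2+\frac{(4+\sqrt2)\nu}{1-\nu}\ge\frac32K$, and its constants satisfy

$$C_{{\rm anc},\theta}\ge2C_{s,\theta}(1+3\lambda+\lambda^2)\ge C,\qquad \frac1{q_\theta-1}\ge24+\frac{18}{1/2-\nu^2}+\frac9{\mu\underline h}>\frac1{Q-1}.$$

So Theorem 3 implies both of them.
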